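# Dense Associative Memory on a Grid: Emergent Memories at Rational Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sum-ReLU (LSR) energy of Hoover et al. has *emergent memories*, local minima that are not stored patterns. For $M$ patterns on a cubic grid, Hoover et al. state a count that is $O(M)$. We show that this fails in every fixed dimension $d\ge4$. Let $R$ be the kernel radius in grid spacings. A grid of side at least $8R$ has $\Omega(MR^{(d+1)(d-3)/2})$ emergent memories, for every large $R$ if $d\ge9$ and for most large $R$ if $d\ge4$. A suitable temperature therefore gives $\Omega(M^{(d^2-3)/(2d)})$ of them. These memories lie next to rational points. We also find the exact order of the number with a given stability margin. For $d\ge6$ and large $R$, each cell of the infinite grid contains $\Theta(\eta^{-(d+1)})$ emergent memories of margin at least $\eta$, whenever $R^{-\gamma}\le\eta\le1/256$ with $\gamma<\frac{d-4}{2}-\frac3{d-1}$ fixed. The exact order of the count without a margin condition remains open.

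## 1. Associative Memories and Gridded Patterns

Given patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$, an inverse temperature $\beta>0$ and a constant $\epsilon\ge0$, the LSR energy of Hoover et al. [1] is

$$E_\beta(x)=-\frac1\beta\log\Big(\epsilon+\sum_{\mu=1}^M\operatorname{ReLU}\big(1-\tfrac\beta2\|x-\xi_\mu\|^2\big)\Big).$$

Each pattern acts within radius $R=\sqrt{2/\beta}$. The *memories* are the nondegenerate local minima of $E_\beta$, or equivalently the modes of an Epanechnikov kernel density estimate. Overlapping kernels can create memories at points where nothing was stored.

Several counts of such modes are known. Hall, Minnotte and Zhang [2] study their dependence on the bandwidth in one dimension, and Geshkovski, Rigollet and Sun [3] treat Gaussian kernels on random samples. For LSR, Balasubramanian and Shi [4] realize $2^M-1$ memories with a simplex, which needs $d\ge M-1$. They also prove a Poisson law for random patterns at the storage threshold.

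The only count we know for grids is Proposition 3 of [1]. It states that the number of emergent memories is

$$\Theta\big((M^{1/d}-\lambda^{1/d}+1)^d\big),\tag{1}$$

where $\lambda\in(1,M]$ has the order of the number of patterns under one kernel. This allows only a bounded number of memories per pattern. The derivation replaces the support ball by a cube. However, a cube translated through one grid cell captures boundedly many different sets of patterns, and a large ball captures many more. This raises the question: *how many of those sets actually produce a memory?*

The answer depends on arithmetic. For fixed $d$, our contributions are the following.

- **Polynomially many memories per pattern.** The count (1) is too small by a factor of order at least $\lambda^{(d+1)(d-3)/(2d)}$ when the grid has side at least $8R$. This holds for all large $R$ if $d\ge9$ and for most large $R$ if $d\ge4$ (Theorem 1 and Corollary 1).
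- **A matching upper bound at a given margin.** For $d\ge6$, in the range of margins given in the abstract, the construction is optimal up to a constant. All but an arbitrarily small fraction of these memories lie near rational points (Theorem 2).

## 2. Lattice Points in Balls and the Choice of Center

Rescale so that the grid has unit spacing. We first store all of $\mathbb Z^d$, which makes the energy periodic, and return to finite grids in Corollary 1. Define the *active set*, the *pull* and the *margin* at $x$ by

$$B(x)=\{n\in\mathbb Z^d:\|n-x\|<R\},\qquad V(x)=\sum_{n\in B(x)}(n-x),\qquad g(x)=\min_{n\in\mathbb Z^d}\big|\|n-x\|^2-R^2\big|.$$

A point $x$ is a memory exactly when $g(x)>0$, $B(x)\ne\emptyset$ and $V(x)=0$ [5, Proposition 2]. In other words, the lattice points of the ball must have their centroid exactly at its center.

Two effects compete. By Kendall's Fourier method [6], the pull at a random center has size $O(R^{(d+1)/2})$. The centroid therefore misses the center by $O(R^{-(d-1)/2})$. At a rational center $a/q$, the squared distances to lattice points lie in a progression of step $1/q$. The margin there is usually of order $1/q$, and the center can move by order $1/(qR)$ without changing the active set.

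This suggests a memory next to $a/q$ whenever $q\ll R^{(d-3)/2}$. The difficulty is that these neighborhoods occupy a tiny part of the cell, so an average over random centers says too little about them. The main step of our lower bound is a version of Kendall's estimate for the centers with one fixed denominator (Proposition 1 in Appendix B).

The gaps in rational quadratic forms are classical, and Skriganov and Sobolev [7] obtain sharp variation bounds for lattice point counts in rational lattices. Bentkus and Götze [8] bound the gaps of irrational forms. Our upper bounds use the variance of thin shells, as in [9]. They also use the reduction of theta integrals to short lattice vectors, as in [10], and the sublattice height function of [11]. We know of no earlier use of these tools to count balls centered at their own lattice centroid.

## 3. Emergent Memories of the Grid

**Definition 1.** Let $\mathcal N_R$ be the number of memories in $[0,1)^d\setminus\{0\}$, that is, the number of emergent memories per cell. Let $\mathcal N_R(\eta)$ count those with $g(x)\ge\eta$.

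The margin $g$ is the quantity $\min\{\delta_{\min},\gamma_{\min}\}$ in Theorem 2 of [1]. A memory of margin $\eta\le1$ is retrieved exactly, in one centroid step, from every query within distance $\eta/(6R)$ (Lemma 1).

Throughout, $d$ is fixed and $R$ is sufficiently large. The constants $c,C>0$ and those implied by $\lesssim$ depend only on $d$, and on $\gamma$ where it appears. All proofs are in Appendix B.

**Theorem 1.** *Let $0<\eta\le1/256$. The bound*

$$\mathcal N_R(\eta)\ge c\,\eta^{-(d+1)}$$

*holds in each of the following cases.*

- *(a) $d\ge9$ and $\eta\ge CR^{-(d-3)/2}$.*
- *(b) $d\ge5$ and $\eta\ge CR^{-(d-4)/2}\log R$.*
- *(c) $d\ge4$, $X$ is large, $\kappa\in(0,1)$, $\eta\ge C\kappa^{-1/2}X^{-(d-3)/2}$, and $R\in[X,2X]$ lies outside a set of measure at most $\kappa X$, which may depend on $\eta$.*

Taking the smallest allowed $\eta$ gives the result for finite grids. Following Definition 3 of [1], an emergent memory is *locally strongly emergent* if every pattern that contributes to it is itself a memory.

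**Corollary 1.** *Store the $M=L^d$ patterns $\{1,\dots,L\}^d$, where $L\ge8R$. There are at least $3^{-d}M\mathcal N_R$ emergent memories, and if $R^2\notin\mathbb Z$ these are locally strongly emergent. Their number is at least*

$$c\,M R^{(d+1)(d-3)/2}$$

*for every large $R$ if $d\ge9$, and for 99% of the $R\in[X,2X]$, with $X$ large, if $d\ge4$. In particular, for each $d\ge4$ and each large $L$, some $\beta$ gives at least $cM^{(d^2-3)/(2d)}$ locally strongly emergent memories.*

Since $\lambda\asymp R^d$, this contradicts (1) in every dimension $d\ge4$. The last bound is $M^{13/8}$ for $d=4$ and $M^{13/3}$ for $d=9$.

The next result shows how little room is left in Theorem 1. Put

$$\gamma_d=\frac{d-4}{2}-\frac3{d-1}=\frac{d^2-5d-2}{2(d-1)}.$$

**Theorem 2.**

- *(a) If $d\ge2$ and $0<\eta\le1$, then $\mathcal N_R(\eta)\le CR^2\eta^{-(d+1)}$. Also $\mathcal N_R\le CR^{d(d-1)}$.*
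- *(b) Let $d\ge6$, $0<\gamma<\gamma_d$ and $R^{-\gamma}\le\eta\le1/256$. Then*

$$c\,\eta^{-(d+1)}\le\mathcal N_R(\eta)\le C\,\eta^{-(d+1)}.$$

- *(c) In the setting of (b), for every $\kappa>0$ there is $K=K(d,\gamma,\kappa)$ with the following property for all large $R$. All but $\kappa\eta^{-(d+1)}$ of the memories counted by $\mathcal N_R(\eta)$ lie within $K/(qR)$ of a point $a/q$ with $a\in\mathbb Z^d$ and $1\le q\le K/\eta$.*

Thus, in the range of (b), the count has the same order as the number of rational points with denominator at most $1/\eta$, and this order does not depend on the temperature. For $d\ge8$ the range includes $\eta=R^{-(d-5)/2}$. In the rest of the range of Theorem 1, part (a) shows that the lower bound is within a factor $O(R^2)$ of the truth.

**Remark 1.** Random patterns of the same density have much smaller margins. For a unit-intensity Poisson process, a fixed point has margin at least $\eta/2$ with probability at most $\exp(-c\eta R^{d-2})$. Lemma 1 applies to any pattern set. Hence the expected number of memories of margin at least $\eta\le1$ in a unit cell is at most $C(R/\eta)^d\exp(-c\eta R^{d-2})$. For $d\ge4$ this tends to zero already at $\eta=CR^{2-d}\log R$.

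## 4. Discussion

A uniform grid has no features for a density estimate to find, and in the interior its symmetry preserves every stored pattern when $R^2\notin\mathbb Z$. One might therefore expect it to give the simplest LSR landscape. Instead, the sharp edge of the kernel interacts with the gaps between squared distances and creates memories near a positive proportion of the rational points up to a polynomially large denominator.

These memories carry no information about an underlying distribution. A large number of emergent memories, even with margins far above those of random patterns, is therefore not by itself evidence of generalization.

## 5. Conclusion

In every fixed dimension $d\ge4$, a grid can have polynomially many emergent memories per stored pattern. For $d\ge6$ and the margins covered by Theorem 2(b), their number per cell has exact order $\eta^{-(d+1)}$, and rational points account for nearly all of them.

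## Appendix A. Limitations

We do not determine the order of $\mathcal N_R$ itself. For $d\ge9$, our exponents of $R$ are $(d+1)(d-3)/2$ from below and $d(d-1)$ from above. We prove no lower bound for $d=2,3$, and we do not track the dependence of constants on $d$.

The upper bounds concern the infinite grid and do not cover memories near the boundary of a finite one. The corner patterns of a finite grid are not memories when $R>1$. Corollary 1 therefore gives local strong emergence, and not the global emergence of [1, Definition 2].

## Appendix B. Proofs

Write $e(t)=e^{2\pi it}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a given $q$, let $\mathbb E_a$ denote the average over residues $a$ modulo $q$, scalar or vector as appropriate. Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ with integral 1. We use the Gauss sum bound

$$\Big|\frac1s\sum_{n\bmod s}e\Big(\frac{pn^2-kn}{s}\Big)\Big|\le\sqrt{2/s}\qquad(\gcd(p,s)=1).\tag{2}$$

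### B.1 Margins

**Lemma 1.** *Let $0<\eta\le1$ and $g(x)\ge\eta$. If $\|y-x\|\le\eta/(6R)$, then $B(y)=B(x)$ and $g(y)\ge\eta/2$. Consequently:*

- *(i) If $\|V(x)\|\le|B(x)|\eta/(6R)$, then the centroid $x+V(x)/|B(x)|$ is a memory of margin at least $\eta/2$.*
- *(ii) The balls of radius $\eta/(6R)$ about distinct memories of margin at least $\eta$ are disjoint. Hence*

$$\mathcal N_R(\eta)\lesssim(R/\eta)^d\operatorname{vol}\{x\in\mathbb T^d:g(x)\ge\eta/2\}.$$

*Proof.* Let $\rho=\eta/(6R)$. An active $n$ has $\|n-y\|^2\le R^2-\eta+2R\rho+\rho^2\le R^2-\eta/2$. An inactive $n$ has $\|n-y\|^2\ge R^2+\eta-2\rho\sqrt{R^2+1}\ge R^2+\eta/2$. For (i), take $y$ to be the centroid. For (ii), note that distinct memories have distinct active sets. ∎

### B.2 Theta sums

For $\alpha\in\mathbb R$ put $u=R^{-2}-2i\alpha$. For $r\in\{0,1\}$, $t\in\mathbb R$ and $x\in\mathbb R^d$, define

$$\theta_r(\alpha,t)=\sum_{n\in\mathbb Z}(n-t)^re^{-\pi u(n-t)^2},\qquad\Theta(\alpha,x)=\sum_{n\in\mathbb Z^d}(n-x)e^{-\pi u\|n-x\|^2}.$$

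The $j$th coordinate of $\Theta$ is $\theta_1(\alpha,x_j)\prod_{i\ne j}\theta_0(\alpha,x_i)$.

By Dirichlet's theorem there are coprime $s,p$ with $1\le s\le R$ and $|s\alpha-p|\le1/R$. When $|\alpha|\le1/R$ we choose $(s,p)=(1,0)$. Set

$$\sigma=\sqrt{s^2+4R^4(s\alpha-p)^2}\in[1,\sqrt5R].$$

The following bound is standard.

**Lemma 2.** *With $y_j=R(j-2pt)/\sigma$,*

$$|\theta_r(\alpha,t)|\le\sqrt2\,R^{1+r}\sigma^{-1/2}\sum_{j\in\mathbb Z}|y_j|^re^{-\pi y_j^2}.$$

*Proof.* Let $w=R^{-2}-2i(\alpha-p/s)$, so that $\sigma=sR^2|w|$, and let $f(y)=y^re^{-\pi wy^2}$. Expand $e(pn^2/s)=\sum_{k\bmod s}c_ke(kn/s)$, where $|c_k|\le\sqrt{2/s}$ by (2). Then

$$\theta_r(\alpha,t)=e(pt^2/s)\sum_{k\bmod s}c_k\sum_nf(n-t)\,e\big((k-2pt)n/s\big).$$

Poisson summation bounds this by $\sqrt{2/s}\sum_j|\hat f((j-2pt)/s)|$. Now substitute $|\hat f(\xi)|=|w|^{-1/2}|\xi/w|^re^{-\pi\xi^2/(R|w|)^2}$. ∎

**Lemma 3.** *For all $q\ge1$ and all $\alpha$,*

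$$\mathbb E_a\|\Theta(\alpha,a/q)\|^2\lesssim R^{d+2}\min(1,R|u|)^2.$$

*Proof.* The $y_j$ have spacing at least $1/\sqrt5$, so the sum in Lemma 2 is $O(1)$ and its square is at most a constant times itself. Let $q'=q/\gcd(q,2p)$ and $b=\sigma q'/R$. For a uniform scalar residue $a$, the number $2pa/q$ is uniform modulo 1 on the multiples of $1/q'$. Therefore

$$\mathbb E_a|\theta_r(\alpha,a/q)|^2\lesssim\frac{R^{2+2r}}{\sigma q'}\sum_{j\in\mathbb Z}|j/b|^re^{-\pi j^2/b^2}=R^{1+2r}\cdot\frac1b\sum_{j\in\mathbb Z}|j/b|^re^{-\pi j^2/b^2}.$$

If $b\ge1$, the factor after $R^{1+2r}$ is $O(1)$. If $b<1$, it is $O(1/b)$ for $r=0$. For $r=1$ it is $O(b^{-2}e^{-\pi/b^2})$, because the term $j=0$ vanishes.

The coordinates of $a$ are independent, and the exponential decay absorbs the powers of $1/b$. Hence $\mathbb E_a\|\Theta\|^2\lesssim R^{d+2}\min(1,b)^2$. If $|\alpha|\le1/R$, then $q'=1$ and $b=R|u|$. Otherwise $R|u|>1$. ∎

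**Lemma 4.** *With $D=|\alpha-\alpha'|$,*

$$\big|\mathbb E_a\,\Theta(\alpha,a/q)\cdot\overline{\Theta(\alpha',a/q)}\big|\lesssim R^{d+2}\big[(1+D)^{-d/2}+(R/q)^dD^{d/2}\big].$$

*Proof.* For $D\le1$ use Cauchy–Schwarz and Lemma 3.

For $D\ge1$ put $\zeta=2R^{-2}-2i(\alpha-\alpha')$, so that $|\zeta|\asymp D$. Let $C_r=\mathbb E_a\theta_r(\alpha,a/q)\overline{\theta_r(\alpha',a/q)}$. Write the two summation variables $n-a/q$ and $n'-a/q$ as $y+l/2$ and $y-l/2$. This gives

$$C_r=\sum_{l\in\mathbb Z}e^{-\pi\zeta l^2/4}\,\frac1q\sum_{y\in l/2+q^{-1}\mathbb Z}(y^2-l^2/4)^re^{-\pi\zeta y^2}e\big((\alpha+\alpha')ly\big).$$

The Fourier transform of $y^{2r}e^{-\pi\zeta y^2}$ is

$$\zeta^{-1/2}\Big(\frac1{2\pi\zeta}-\frac{\xi^2}{\zeta^2}\Big)^re^{-\pi\xi^2/\zeta}.$$

Its modulus is $\lesssim R^{2r}|\zeta|^{-1/2}e^{-\pi\xi^2/(R|\zeta|)^2}$. Poisson summation in $y$ samples it on a progression of step $q$. Thus

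$$|C_r|\lesssim\sum_le^{-\pi l^2/(2R^2)}(R^2+l^2)^rD^{-1/2}\Big(1+\frac{RD}q\Big)\lesssim R^{1+2r}\Big(D^{-1/2}+\frac{RD^{1/2}}q\Big).$$

The expectation in the lemma equals $d\,C_1C_0^{d-1}$. ∎

### B.3 The pull at rational centers

Define

$$\Delta_R(q)=\mathbb E_a\Big[\|V(a/q)\|^2\,\mathbf 1\{g(a/q)\ge1/(8q)\}\Big].$$

**Proposition 1.** *Uniformly in $q\ge1$:*

- *(a) $\Delta_R(q)\lesssim R^{d+1}$ if $d\ge6$ and $q\ge R^{12/5}$.*
- *(b) $\Delta_R(q)\lesssim R^{d+2}\log^2(qR)$.*
- *(c) $\int_X^{2X}\Delta_R(q)\,dR\lesssim X^{d+2}$ for large $X$.*

*Proof.* Let $V(x;T)=\sum_{\|n-x\|^2<T}(n-x)$. Integrating term by term gives

$$\int_0^\infty V(x;T)e^{-\pi T/R^2}e(\alpha T)\,dT=\frac{\Theta(\alpha,x)}{\pi u}.\tag{3}$$

**We first prove (c).** Use (3) and Lemma 3 with $X$ in place of $R$. By Plancherel's theorem,

$$\int_0^\infty\mathbb E_a\|V(a/q;T)\|^2e^{-2\pi T/X^2}dT\lesssim X^{d+2}\int\min(X^2,\alpha^{-2})\,d\alpha\lesssim X^{d+3}.$$

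Restrict to $T=R^2$ with $R\in[X,2X]$ and use $dT=2R\,dR$.

**Next we prove (b).** For $H\ge1$ define the smoothed pull

$$V^{[H]}(x)=\int\varphi(t)V(x;R^2+t/H)\,dt.$$

It equals $V(x)$ whenever $g(x)\ge1/H$. Hence $\Delta_R(q)\le\mathbb E_a\|V^{[8q]}(a/q)\|^2$.

Put $\Phi(z)=\int\varphi(t)e^{\pi zt}dt$. On the strip $|\operatorname{Re}z|\le1$ we have $|\Phi(z)-1|\lesssim|z|$ and $|\Phi(z)|\lesssim(1+|z|)^{-d}$. By (3) and Parseval's identity,

$$V^{[H]}(x)=\int e^{\pi uR^2}\,\Phi(u/H)\,\frac{\Theta(\alpha,x)}{\pi u}\,d\alpha,\qquad|e^{\pi uR^2}|=e^\pi.\tag{4}$$

Minkowski's inequality and Lemma 3 now give

$$\Delta_R(q)^{1/2}\lesssim R^{d/2+1}\int\min(R,|\alpha|^{-1})(1+|\alpha|/q)^{-1}d\alpha\lesssim R^{d/2+1}\log(qR).$$

**Finally we prove (a).** Split $V^{[8q]}=V^{[R]}+U$.

*The smooth part.* The periodic function $V(\cdot;\rho^2)$ has mean zero. Its Fourier coefficient at $k\ne0$ has norm

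$$\rho^{d/2+1}\|k\|^{-d/2}\,|J_{d/2+1}(2\pi\rho\|k\|)|\lesssim\rho^{(d+1)/2}\|k\|^{-(d+1)/2}.$$

By Parseval's identity and Minkowski's inequality, $f=\|V^{[R]}\|^2$ satisfies $\int_{\mathbb T^d}f\lesssim R^{d+1}$.

We can write $V^{[R]}(x)=\sum_n(n-x)\chi(\|n-x\|^2)$, where $\chi$ vanishes above $R^2+1$ and has $j$th derivative $O_j(R^j)$. The derivatives of $f$ of order $j$ are therefore $O_j(R^{2d+2+2j})$. Taking $j=5d+5$ and using $q\ge R^{12/5}$,

$$\mathbb E_af(a/q)=\sum_{k\in\mathbb Z^d}\hat f(qk)=\int_{\mathbb T^d}f+O\big(R^{2d+2}(R^2/q)^j\big)\lesssim R^{d+1}.$$

*The remaining part.* By (4), $U(x)=\int\omega(\alpha)\Theta(\alpha,x)\,d\alpha$, where

$$|\omega(\alpha)|\lesssim\frac{|\Phi(u/(8q))-\Phi(u/R)|}{|u|}\lesssim(R+|\alpha|)^{-1}(1+|\alpha|/q)^{-d}.$$

It follows that

$$\int|\omega|^2\lesssim\frac1R,\qquad\int|\omega|\lesssim\log q,\qquad\int|\omega|\,|\alpha|^{d/2}\lesssim q^{d/2}.$$

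Expand the square of $U$ and apply Lemma 4. For its first term use Young's inequality and the integrability of $(1+D)^{-d/2}$. For its second use $D^{d/2}\lesssim|\alpha|^{d/2}+|\alpha'|^{d/2}$. We obtain

$$\mathbb E_a\|U(a/q)\|^2\lesssim R^{d+1}+R^{2d+2}q^{-d/2}\log q.$$

This is $O(R^{d+1})$, because $R^{d+1}\le q^{5(d+1)/12}$ and $5(d+1)/12<d/2$ for $d\ge6$. ∎

### B.4 Proof of Theorem 1

Let $Q=\lfloor1/(32\eta)\rfloor\ge8$. In all three cases $Q\le R^{d/2}$. We consider the points $a/q\in\mathbb T^d$ with $Q\le q<2Q$.

**Many fractions have a large margin.** For every $n\in\mathbb Z^d$,

$$q\big(\|n-a/q\|^2-R^2\big)\equiv t(a):=\|a\|^2/q-qR^2\pmod1.$$

By (2), $|\mathbb E_ae(t(a))|\le(2/q)^{d/2}\le1/16$. Let $f_0$ be the proportion of $a$ with $\operatorname{dist}(t(a),\mathbb Z)<1/8$. Taking real parts gives $f_0/\sqrt2-(1-f_0)\le1/16$, so $f_0<5/8$.

The proportion of $a$ with $\gcd(a_1,\dots,a_d,q)>1$ is at most $\sum_{k\ge2}k^{-4}<1/8$. Hence at least $Q^{d+1}/4$ reduced fractions satisfy $g(a/q)\ge1/(8q)$.

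**Most of them produce a memory.** We have $|B(x)|\gtrsim R^d$ for all $x$. By Lemma 1(i), there is $c_1>0$ such that each of these fractions with $\|V(a/q)\|\le c_1R^{d-1}/q$ produces a memory. That memory lies within $1/(48qR)$ of $a/q$ and has margin at least $1/(16q)\ge\eta$. It is not a stored pattern, since $\operatorname{dist}(a/q,\mathbb Z^d)\ge1/q$.

By Markov's inequality, the number of these fractions with a larger pull is

$$\lesssim Q^{d+1}\cdot\frac{Q^2\bar\Delta}{R^{2d-2}},\qquad\text{where }\bar\Delta=\frac1Q\sum_{Q\le q<2Q}\Delta_R(q).$$

So at least $Q^{d+1}/8$ fractions produce memories, provided that

$$Q^2\bar\Delta\le c_2R^{2d-2}\tag{5}$$

for a small constant $c_2>0$. We check (5) when the constant $C$ in the theorem is large.

- In case (b), it follows from Proposition 1(b).
- In case (a) with $Q\ge R^{12/5}$, it follows from Proposition 1(a).
- In case (a) with $Q<R^{12/5}$, it follows from Proposition 1(b), because $12/5<(d-4)/2$.
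- In case (c), Proposition 1(c) and Markov's inequality give $\bar\Delta\lesssim X^{d+1}/\kappa$ outside a set of measure $\kappa X$. This implies (5).

**Most of these memories are distinct.** Let $\rho=1/(RQ)$. Fix denominators $q,q'$, and put $h=\gcd(q,q')$ and $\ell=qq'/h$. The map $(a,a')\mapsto a/q-a'/q'$ takes each value in $\ell^{-1}\mathbb Z^d/\mathbb Z^d$ exactly $h^d$ times.

No nonzero value lies within $\rho$ of $0$ unless $\ell\rho\ge1$, and in that case at most $(3\ell\rho)^d$ do. Thus at most $(3qq'\rho)^d\le(12Q/R)^d$ pairs of distinct points with these denominators are within $\rho$ of each other. Summing over $q,q'$ gives $O(Q^{d+2}R^{-d})=o(Q^{d+1})$ close pairs.

Discard every fraction that belongs to a close pair. At least $Q^{d+1}/16$ memory-producing fractions remain. They are more than $\rho$ apart and each is within $\rho/48$ of its memory, so their memories are distinct in $\mathbb T^d$. ∎

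### B.5 Proof of Corollary 1

Consider the cells $j+[0,1)^d$ with $j\in\mathbb Z^d$ and $2R+1\le j_i\le L-2R-1$ for all $i$. There are at least $(L/3)^d$ of them. For $x$ in such a cell, every lattice point within $2R$ of $x$ is stored. The finite and infinite grids therefore have the same memories in these cells.

If $n$ is active at such an $x$, then every lattice point within $R$ of $n$ is stored, so $V(n)=0$ by symmetry. If $R^2\notin\mathbb Z$, then also $g(n)>0$, and $n$ is a memory.

The stated counts follow from Theorem 1(a), and from Theorem 1(c) with $\kappa=1/100$, at the smallest allowed $\eta$. For the last claim take $X=L/16$ and choose a nonexceptional $R\in[X,2X]$ with $R^2\notin\mathbb Z$. ∎

### B.6 A tail bound for lattices

We use two published facts from the geometry of numbers.

**(G1)** For a lattice $\Lambda\subset\mathbb R^{d+1}$ and $\rho\ge1$, the number of its points of norm at most $\rho$ is $\lesssim\rho^{d+1}\max_\Gamma(\det\Gamma)^{-1}$. The maximum is over sublattices of all ranks, with $\det\{0\}=1$. See [11, Lemma 3.1] and [12].

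**(G2)** For $1\le j<d$, the number of primitive sublattices of $\mathbb Z^d$ of rank $j$ and determinant at most $W$ is $O(W^d)$ [12].

For $P\ge1$, $0<\delta\le3$ and $(p,m)\in\mathbb Z\times\mathbb Z^d$, put

$$z_{p,m}=\Big(\frac pP,\frac{2px-m}\delta\Big),\qquad Y(x)=\sum_{p\ne0}\sum_m(1+\|z_{p,m}\|)^{-d-2},\qquad v=P\delta^d.$$

Multiplication by a nonzero integer preserves the measure on $\mathbb T^d$. Hence

$$\int_{\mathbb T^d}\sum_{p\ne0}\sum_m(1+\|z_{p,m}\|)^{-d-3/2}dx\lesssim\delta^d\sum_{p\ne0}(1+|p|/P)^{-3/2}\lesssim v.\tag{6}$$

**Lemma 5.** *If $A\ge C(1+v)$, then*

$$\operatorname{vol}\{x\in\mathbb T^d:Y(x)\ge A\}\lesssim(v+v^d)A^{-(d+1)}.$$

*Proof.* The points $z_{p,m}$ form a lattice of determinant $1/v$. Suppose $Y(x)\ge A$, and apply (G1) to dyadic shells. This gives a primitive sublattice $\Gamma\subset\mathbb Z^{d+1}$ whose image under $(p,m)\mapsto z_{p,m}$ has determinant at most $1/A'$, where $A'=cA$.

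For $C$ large, $\Gamma$ is neither $\{0\}$ nor of full rank. It is also not contained in $\{p=0\}$, since its image would then have determinant at least $3^{-d}$.

Let $k\in\{1,\dots,d\}$ be its rank. Write $\Gamma=\Gamma_0\oplus\mathbb Z(p,m)$, where $p\ge1$ and $\Gamma_0=\Gamma\cap\{p=0\}$ is a primitive sublattice of $\mathbb Z^d$ of rank $k-1$ and determinant $W$. The image of $\Gamma$ has determinant

$$W\delta^{1-k}\sqrt{(p/P)^2+\delta^{-2}\operatorname{dist}(2px-m,\operatorname{span}\Gamma_0)^2}.$$

With $W_0=P\delta^{k-1}/A'$, we deduce that

$$p\le\frac{W_0}W,\qquad\operatorname{dist}(2px-m,\operatorname{span}\Gamma_0)\le\frac{\delta^k}{WA'}.$$

Fix $\Gamma_0$ and $p$. The second condition places $2px$ in a tube about a subtorus of $(k-1)$-dimensional volume $W$. The set of such $x$ has measure $\lesssim W(\delta^k/(WA'))^{d-k+1}$. Summing over $p$ and $\Gamma_0$ gives

$$\lesssim W_0\Big(\frac{\delta^k}{A'}\Big)^{d-k+1}\sum_{\Gamma_0:\,W\le W_0}W^{-(d-k+1)}\lesssim W_0^k\Big(\frac{\delta^k}{A'}\Big)^{d-k+1}=\frac{v^k}{A'^{\,d+1}}.$$

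Here we used (G2) and dyadic summation for $k\ge2$. For $k=1$ the sum has at most the single term $\Gamma_0=\{0\}$. Now sum over $k$. ∎

### B.7 Proof of Theorem 2

**We begin with (a).** Let $Z(x)$ count the $n$ with $\big|\|n-x\|^2-R^2\big|<\eta$. This shell has width $w\asymp\eta/R$, and $Z$ has mean $\asymp\eta R^{d-2}$ over $\mathbb T^d$.

The standard Fourier decay bounds for spheres and balls give

$$|\hat Z(k)|\lesssim(R/\|k\|)^{(d-1)/2}\min(w,1/\|k\|)\qquad(k\ne0).$$

The variance of $Z$ is therefore $\lesssim R^{d-1}w\asymp\eta R^{d-2}$. By Chebyshev's inequality,

$$\operatorname{vol}\{g\ge\eta\}=\operatorname{vol}\{Z=0\}\lesssim R^{2-d}/\eta.$$

Apply this with $\eta/2$ and use Lemma 1(ii) to get the first bound.

For the second bound, only $O(R^{d-1})$ of the support spheres meet $[0,1]^d$. Any $n\ge1$ quadratic polynomials on $\mathbb R^d$ have $O(n^d)$ sign patterns [13]. Each active set gives at most one memory, so $\mathcal N_R\lesssim R^{d(d-1)}$.

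**We turn to (b).** The lower bound follows from Theorem 1(b), since $\gamma<(d-4)/2$. For the upper bound put $H=2/\eta\le2R^\gamma$. By Lemma 1(ii), it suffices to prove

$$\operatorname{vol}\{g\ge1/H\}\lesssim HR^{-d}.\tag{7}$$

*Step 1: an empty shell forces a large theta integral.* Let

$$Z_\varphi(x)=\sum_nH\varphi\big(H(\|n-x\|^2-R^2)\big)e^{-\pi\|n-x\|^2/R^2}=\int\hat\varphi(\alpha/H)\,e(-\alpha R^2)\prod_{i=1}^d\theta_0(\alpha,x_i)\,d\alpha.$$

Its mean over $\mathbb T^d$ is $\asymp R^{d-2}$. That mean is given by the same integral with $u^{-d/2}$ in place of the product.

For $|\alpha|\le1/R$, Poisson summation gives

$$\Big|\prod_i\theta_0(\alpha,x_i)-u^{-d/2}\Big|\lesssim|u|^{-d/2}e^{-\pi/(R|u|)^2}\lesssim R^{d/2}.$$

This range therefore contributes $O(R^{d/2-1})$ to the difference between $Z_\varphi$ and its mean. Also $\int_{|\alpha|>1/R}|u|^{-d/2}d\alpha\lesssim R^{d/2-1}$. Both errors are $o(R^{d-2})$.

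If $g(x)\ge1/H$, then $Z_\varphi(x)=0$, and hence

$$\int_{|\alpha|>1/R}(1+|\alpha|/H)^{-d-2}\prod_i|\theta_0(\alpha,x_i)|\,d\alpha\gtrsim R^{d-2}.\tag{8}$$

*Step 2: reduction to lattices.* Group the $\alpha$ in (8) by their Dirichlet pair $(s,p)$ and by the power of two $S$ with $S\le\sigma<2S$. Here $p\ne0$, $s<2S$, $S\le3R$ and $|\alpha|\ge|p|/(4S)$. Each group has measure at most $2S/(sR^2)$. On it, Lemma 2 gives

$$\prod_i|\theta_0(\alpha,x_i)|\lesssim R^dS^{-d/2}\sum_{m\in\mathbb Z^d}\exp\Big(-\frac{\pi R^2\|2px-m\|^2}{4S^2}\Big).$$

Let $Y_S$ be the function $Y$ of Section B.6 with $P=SH$ and $\delta=S/R$. Its parameter $v$ is $v_S=HR^{-d}S^{d+1}$. Summing over $p$ and $s$ in (8) yields

$$\sum_SS^{1-d/2}\log(4S)\,Y_S(x)\gtrsim1.$$

Fix $\nu\in(0,1/2)$ with $(d+1)\nu<(d-1)(\gamma_d-\gamma)$, and put $\tau=d/2-1-\nu$. The series $\sum_SS^{-\nu}\log(4S)$ over powers of two converges. Therefore every $x$ with $g(x)\ge1/H$ satisfies

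$$Y_S(x)\ge cS^\tau\quad\text{for some power of two }S\le3R.\tag{9}$$

*Step 3: the measure of (9).* Let $S_0$ be a large constant. By (6) and Markov's inequality, the levels $S\le S_0$ contribute measure $O_{S_0}(HR^{-d})$.

For $S>S_0$, Lemma 5 applies with $A=cS^\tau$. Indeed, $A$ is large, and

$$v_S/S^\tau\lesssim HR^{2+\nu-d/2}\to0$$

because $\gamma+\nu<\gamma_d<d/2-2$. Since $\tau>3/2$, these levels contribute

$$\lesssim\sum_{S_0<S\le3R}(v_S+v_S^d)S^{-\tau(d+1)}\lesssim HR^{-d}\Big(\frac1{S_0}+H^{d-1}R^{-(d-1)\gamma_d+(d+1)\nu}\Big).\tag{10}$$

The second term comes from the largest $S$, using

$$-d(d-1)+(d+1)(d-\tau)=-(d-1)\gamma_d+(d+1)\nu.$$

It tends to zero by the choice of $\nu$. This proves (7).

**To prove (c),** let $\mathcal E_K$ be the set of $x\in\mathbb T^d$ for which no integer $1\le p\le KH$ has $\operatorname{dist}(2px,\mathbb Z^d)\le K/R$. Fix $\kappa'>0$. Choose $S_0$ so that the contribution in (10) is at most $\kappa'HR^{-d}$ for large $R$.

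If $x\in\mathcal E_K$ and $S\le S_0$, then every vector in the sum $Y_S(x)$ has norm at least $K/S_0$. By (6),

$$\int_{\mathcal E_K}Y_S\lesssim(S_0/K)^{1/2}v_S.$$

For $K$ large, (9) and Markov's inequality therefore give

$$\operatorname{vol}\big(\mathcal E_K\cap\{g\ge1/H\}\big)\le2\kappa'HR^{-d}.$$

By the disjointness in Lemma 1(ii), only $O(\kappa'\eta^{-(d+1)})$ of the counted memories have their whole ball of radius $\eta/(6R)$ inside $\mathcal E_K$.

Any other counted memory $x$ has a point $y\notin\mathcal E_K$ in its ball. For the corresponding $p$, the integer $q=2p\le4K/\eta$ satisfies

$$\operatorname{dist}(qx,\mathbb Z^d)\le\frac KR+\frac{q\eta}{6R}\le\frac{2K}R.$$

Take $\kappa'$ to be a small multiple of $\kappa$ and replace $K$ by $4K$. ∎
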